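# A Logarithmic Worst-case Fair Index for Hierarchical Multi-resource Fair Queueing of Fixed-Profile Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Middleboxes share several resources among flows that are organized in groups. You, Zhao, Feng, Quek and Li proposed Hierarchical Dominant Resource Fair Queueing (H-DRFQ) for this setting and bounded its delay through the Multi-resource Worst-case Fair Index (M-WFI), the processing time by which a flow can fall behind its ideal share. For $n$ flows and per-resource processing times at most $L$, their bounds are of order $nL$ in the worst case. We keep their assumption that each flow has one fixed, positive packet profile, and consider $m$ resources in tandem. We give a deterministic online scheduler with M-WFI $L\ln n+O(mL\log\log n)$ for all hierarchies, weights and arrivals. It orders packets separately at each resource and may leave resources idle. For $m\ge2$, no deterministic online scheduler can guarantee less than $L(\ln n-\ln\ln n-O(1))$, so the leading constant is optimal for every fixed $m\ge2$. When all resources must use one packet order, we obtain the optimal order $L\log n$ for $m=2$, and $O(m^2Ln^{1-1/(m-1)})$ for $m\ge3$.

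## I. Introduction

A packet that crosses a middlebox occupies several resources in turn, such as a CPU and an output link. Its cost on each depends on the network function applied to it. Flows also belong to tenants and service classes, which form a weighted tree. A fair queueing algorithm has to respect both the differing demands and the tree.

Dominant Resource Fair Queueing (DRFQ) [2] handles multiple resources for ungrouped flows. You *et al.* [1] extended it to hierarchies with two algorithms, collapsed H-DRFQ and dove-tailing H-DRFQ. They identified the ideal share of each flow and bounded the service deficit relative to that share. Their bounds add up packet processing times over competing flows, and so can grow linearly with the number of flows. To our knowledge, no sublinear worst-case bound was known. Sharper results concern ungrouped flows [3] or a single resource [4]–[7].

Three effects make the problem harder than those special cases. First, an arrival in one group changes the relative shares of other flows, so future deadlines are unknown. Second, a resource can be starved by its predecessor, and under full load the lost time is never recovered. Third, a flow that needs very little of one resource can wait there while its deficit on another resource grows.

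In this paper we determine the optimal worst-case M-WFI asymptotically for every fixed $m\ge2$. All results concern deterministic online schedulers, resources in tandem and fixed packet profiles. Our contributions are as follows.

- We propose *lag-ordered H-DRFQ*, which reorders packets between resources and has M-WFI $L\ln n+O(mL\log\log n)$. The term $L\ln n$ is paid once for the whole pipeline, and the depth of the hierarchy does not enter. (Sections III-A and IV-A)
- We propose *single-order H-DRFQ*, which, like DRFQ, fixes one order for all resources. Its M-WFI is $O(L\log n)$ for two resources and sublinear in $n$ for every fixed $m\ge3$. (Sections III-B and IV-B)
- For $m\ge2$ we prove a lower bound of $L(\ln n-\ln\ln n-O(1))$ on a hierarchy of depth two. (Section IV-C)
- At an extra cost of $O(mL)$ in the M-WFI of the first scheduler, a packet arriving at an idle flow of weight $\phi_i$ starts within time $2L/\phi_i+2L$. (Section V)

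## II. Preliminaries

### A. Notations

We follow the notation of [1]. The hierarchy is a tree with root $R$, whose $n$ leaves are the flows. Node $q$ has children $C(q)$ and weight $\phi_q>0$, with $\phi_R=1$ and $\sum_{j\in C(q)}\phi_j=\phi_q$ at internal nodes.

Packets visit resources $1,\dots,m$ in this order, with buffers in between. A resource processes one packet at a time, without preemption. Every packet of flow $i$ needs time $s_{i,r}\in(0,L]$ on resource $r$. Let $\mu_i=\max_r s_{i,r}$ and $l_{i,r}=s_{i,r}/\mu_i$. A resource with $l_{i,r}=1$ is *dominant* for flow $i$, and $W_i(t_1,t_2)$ is the processing time that the flow receives on it during $[t_1,t_2]$.

The $k$th packet $p_i^k$ of flow $i$ arrives at $a_i^k$ and departs at $d_i^k$. We call $[a_i^k,d_i^k]$ its *sojourn*. A flow is *backlogged* while it has a packet in the middlebox, and *idle* otherwise. The system is empty before time 0, and finitely many packets arrive in any bounded interval.

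A scheduler is deterministic and online, and keeps the packets of each flow in order. It may leave resources idle, and it may retain a finished packet, which then still counts as present. We write $y^+=\max\{y,0\}$.

### B. Review: Ideal Shares in H-DRFQ

At time $t$, delete every subtree that has no backlogged flow. In the remaining tree, define the virtual packet profiles of [1] from the leaves upward:

$$
s_{q,r}=\sum_{j\in C(q)}\phi_j l_{j,r},\qquad \mu_q=\max_r s_{q,r},\qquad l_{q,r}=s_{q,r}/\mu_q .
$$

The *ideal shares* are $\rho_R=1$ and $\rho_j=\rho_q\phi_j/\mu_q$ for $j\in C(q)$. For a flow this is the product formula of [1, Corollary 2]. Idle flows have share 0.

The definitions give $\sum_{j\in C(q)}\rho_jl_{j,r}=\rho_ql_{q,r}$ and $\mu_q\le\phi_q$. By induction, $\rho_q\ge\phi_q$ at every remaining node, and

$$
\sum_{\text{flows } i} l_{i,r}\,\rho_i(t)\le1\qquad(r=1,\dots,m). \tag{1}
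$$

In particular $\rho_i\le 1$. The *entitlement* of flow $i$ is $I_i(t_1,t_2)=\int_{t_1}^{t_2}\rho_i(t)\,dt$.

### C. Multi-resource WFI

**Definition 1 (M-WFI).** A scheduler guarantees an M-WFI of $\alpha$ if, for all arrivals, every flow $i$ and every interval $[t_1,t_2]$ inside the sojourn of one of its packets,

$$
W_i(t_1,t_2)\ge I_i(t_1,t_2)-\alpha. \tag{2}
$$

The analysis in [1] treats the shares as constant over the interval. Its delay bound for dove-tailing H-DRFQ is the additive term in $W_i\ge\rho_iW_R-\alpha$, where $W_R$ is the processing time of the root on its dominant resource. Since $W_R\le t_2-t_1$, inequality (2) implies that one. It also covers shares that change during the interval.

Both delay bounds in [1, Theorems 5 and 6] contain the term $\max_r\sum_{j\in Sib(i)}s_{j,r}$, a sum over the siblings of $i$. This is of order $nL$ in the worst case.

### D. Ineffectiveness of Weight-independent Start-up

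The linear term cannot be removed by a better analysis of those algorithms. Take a flat hierarchy in which every flow has dominant resource 1 and $\mu_i=L$. At time 0, a flow of weight $1-\varepsilon$ receives a long burst, and every other flow receives one packet.

Suppose that the scheduler starts these $n-1$ packets by a time $T$ independent of $\varepsilon$, as DRFQ does. During $[0,T+L]$ the heavy flow falls short of its entitlement by at least $(n-1)L-\varepsilon(T+L)$. Thus a sublinear M-WFI requires start-up times that depend on the weights.

## III. Hierarchical Multi-resource Fair Queueing with Small Lag

### A. Lag-ordered H-DRFQ

Each flow has a clock $J_i(t)=\int_0^t x_i$, and resource $r$ works at speed $c_r(t)$. The scheduler itself uses $x_i=\rho_i$ and $c_r=1$. For use in Section V-B, we analyze any piecewise constant rates satisfying

$$
0\le x_i\le1,\qquad \tfrac12\le c_r\le1,\qquad \sum_i l_{i,r}x_i\le c_r. \tag{3}
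$$

Packets receive tags as in Virtual Clock [8], with $J_i$ in place of real time:

$$
S_i^1=J_i(a_i^1),\qquad S_i^k=\max\{J_i(a_i^k),\,S_i^{k-1}+\mu_i\}. \tag{4}
$$

Packet $p_i^k$ is *admitted* when $J_i$ reaches $S_i^k+\mu_i$. It is then *ready* at resource 1. It becomes ready at resource $r>1$ on finishing resource $r-1$.

**Definition 2 (Lag).** Let $p_i^k$ be the oldest packet of flow $i$ that has arrived and has not finished resource $r$. Let $\theta$ be the fraction of it already processed there. The lag of flow $i$ at resource $r$ is

$$
b_{i,r}(t)=J_i(t)-S_i^k-\theta\mu_i .
$$

It is 0 if there is no such packet. We also set $b_{i,0}=0$.

**Algorithm 1: Lag-ordered H-DRFQ**

1. Recompute the ideal shares whenever the set of backlogged flows changes.
2. Tag and admit packets as above.
3. When resource $r$ is free, consider the flows with a packet ready there. Serve the oldest ready packet of one that maximizes the *priority* $b_{i,r}+L\ln(1/l_{i,r})$.

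Arrivals, admissions and completions at an instant precede the decisions made at that instant. The logarithmic offset favors flows whose lag is cheap to reduce on the resource in question.

### B. Single-order H-DRFQ

This scheduler only releases packets into the pipeline, and every resource is first-in first-out (FIFO). Let $m,n\ge2$, and set

$$
\sigma_i=\sum_r s_{i,r},\qquad u_{i,r}=s_{i,r}/\sigma_i,\qquad \Delta=mL,\qquad D=\lceil\log_2n\rceil .
$$

We build an auxiliary binary tree that groups flows by profile. For $1\le d\le D$, level $d$ splits the flows by the $\lceil d/(m-1)\rceil$th binary digit of $u_{i,r}$, where $1\le r<m$ and $r\equiv d\pmod{m-1}$. Empty nodes are allowed. Below level $D$, split each set evenly until single flows remain. The depth is at most $2D$.

Let $N_i(t)$ count the *tickets* issued to flow $i$, and put

$$
z_i(t)=\sigma_i\bigl(I_i(0,t)/\mu_i-N_i(t)\bigr).
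$$

For a node $v$ of the auxiliary tree, let $z_v$ be the sum of $z_i$ over its flows. Let $Z=\sum_i z_i$.

**Algorithm 2: Single-order H-DRFQ**

1. Whenever $Z$ reaches $\Delta$, descend from the root of the auxiliary tree, always entering a child with $z_v>0$.
2. Issue a ticket to the flow reached. Release its oldest unreleased packet, or discard the ticket if it has none.

## IV. Delay Analysis

### A. Delay Bound of Lag-ordered H-DRFQ

Define

$$
\lambda=2\ln n+4,\qquad \Lambda=L\ln n+2mL\,(9+\ln\lambda). \tag{5}
$$

The three lemmas below hold for all rates satisfying (3).

**Lemma 1.** *The lag $b_{i,r}$ is nonnegative, never jumps upward, and grows at rate at most $x_i$. While resource $r$ serves flow $i$, it changes at rate $x_i-c_r/l_{i,r}$. If resource $r$ is free and flow $i$ has no packet ready there, then $b_{i,r}\le b_{i,r-1}+L$.*

*Proof.* The rates follow from Definition 2. A packet with $\theta>0$ has been admitted, so its flow has nonnegative lag. If $\theta=0$, all earlier packets have been admitted, and (4) gives $S_i^k\le J_i(t)$.

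For the same reason, a packet that arrives after all its predecessors have finished resource $r$ has $S_i^k=J_i(a_i^k)$, so the lag stays 0 at that instant. At a completion the lag cannot increase, because $S_i^{k+1}\ge S_i^k+\mu_i$.

For the last claim we may assume that the packet of Definition 2 exists. If $r=1$, it has not been admitted, so $b_{i,1}<\mu_i$. If $r>1$, it is also the oldest packet unfinished at resource $r-1$, so the two lags differ by at most $\mu_i$. ∎

The next lemma is the main step. It passes an exponential sum of the lags from one resource to the next. Passing only the largest lag would cost another $L\ln n$ at each resource.

**Lemma 2.** *If $\sum_i e^{b_{i,r-1}(t)/L}\le M$ at all times, then $\sum_i e^{b_{i,r}(t)/L}\le e^{18}\lambda^2M$ at all times.*

*Proof.* Choose the time unit so that $L=1$. Write $l_i=l_{i,r}$ and $b_i=b_{i,r}$, and let $g_i=b_i+\ln(1/l_i)$ be the priority. Thus $l_ie^{g_i}=e^{b_i}$. For real $h$, define

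$$
G(h,t)=\sum_i l_i\,(g_i(t)-h)^+,\qquad \bar G(h)=\sup_t G(h,t).
$$

*1) A reference time.* Call a service *$h$-high* if the served flow has priority at least $h+1$ when the service starts. That priority stays at least $h$ until the service ends. By Lemma 1 and (3), almost everywhere during such a service,

$$
\frac{\partial G}{\partial t}(h,t)\le\sum_{i:\,g_i\ge h}l_ix_i-c_r\le0. \tag{6}
$$

Moreover, $G(h,\cdot)$ never jumps upward.

Fix $t$ and $h$. Let $(\tau,t)$ be the longest interval ending at $t$, possibly empty, that is covered by $h$-high services. Then $G(h,t)\le G(h,\tau)$.

Just before $\tau$, the resource is either in a service that is not $h$-high or idle. In the first case, let $t'$ be the start of that service. In the second, let $t'$ be an idle instant in $(\tau-1,\tau)$. In both cases $\tau-t'\le2$ and $\int_{t'}^{\tau}c_r\le1$. By the selection rule and Lemma 1, every flow satisfies

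$$
g_i(t')\le h+1\quad\text{or}\quad b_i(t')\le b_{i,r-1}(t')+1. \tag{7}
$$

Since $y^+\le e^y$, it follows that $G(h+1,t')\le Me^{-h}$. Between $t'$ and $\tau$ this quantity grows by at most $\int_{t'}^\tau\sum_i l_ix_i\le1$. Hence

$$
G(h+1,\tau)\le1+Me^{-h}. \tag{8}
$$

*2) A tail bound.* We have $G(h,\tau)\le G(h+1,\tau)+n$, so

$$
\bar G(h)\le n+1+Me^{-h}. \tag{9}
$$

The function $G$ is convex in $h$. For $\delta>0$, therefore,

$$
(1+\delta)\,G(h,\tau)\le G(h-\delta,\tau)+\delta\,G(h+1,\tau).
$$

Using (8) and taking the supremum over $t$ gives

$$
(1+\delta)\,\bar G(h)\le\bar G(h-\delta)+\delta\,(1+Me^{-h}).
$$

The function $\bar G$ is finite and convex, hence locally Lipschitz. Letting $\delta\to0$ yields $\bar G'\le-\bar G+1+Me^{-h}$ almost everywhere. Equivalently, $e^h(\bar G(h)-1)$ has derivative at most $M$. At $h_0=\ln(M/n)$ it is at most $2M$, by (9). Thus

$$
\bar G(h)\le1+Me^{-h}(2+h-h_0)\qquad(h\ge h_0). \tag{10}
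$$

*3) High priorities are cleared quickly.* Let $h_1=\ln(\lambda M)$. Since $2+h_1-h_0=\lambda/2+\ln\lambda\le\lambda$, inequality (10) gives $\bar G(h_1)\le2$.

Apply step 1 with $h=h_1+8$. At all times,

$$
\sum_{i:\,g_i\ge h}l_i\le\bar G(h_1)/8\le\tfrac14 .
$$

By (3) and (6), $G(h,\cdot)$ decreases at rate at least $1/4$ during $h$-high services. It lies between 0 and 2, so $t-\tau\le8$ and $t-t'\le10$. Lags grow at rate at most 1. With $h_2=h_1+19$, the alternative (7) therefore shows that every flow satisfies

$$
g_i(t)\le h_2\quad\text{or}\quad b_i(t)\le b_{i,r-1}(t')+11. \tag{11}
$$

*4) Summation.* The time $t'$ in (11) is the same for all flows. So the flows of the second kind contribute at most $e^{11}M$ to $\sum_i e^{b_i(t)}$.

For $g\le h_2$, Taylor's formula gives

$$
e^g\le e^{h_0}\bigl(1+(g-h_0)^+\bigr)+\int_{h_0}^{h_2}e^h(g-h)^+\,dh .
$$

Put $g=g_i(t)$, multiply by $l_i$, and sum over the flows of the first kind. By (10), they contribute at most

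$$
e^{h_0}\bigl(n+\bar G(h_0)\bigr)+\int_{h_0}^{h_2}e^h\bar G(h)\,dh\le4M+e^{19}\lambda M+\tfrac12(\lambda+19)^2M .
$$

Finally, $e^{11}+4+e^{19}\lambda+\frac12(\lambda+19)^2\le e^{18}\lambda^2$, because $\lambda\ge4$. ∎

We now convert lags into service.

**Lemma 3.** *All lags are at most $\Lambda$. Suppose that $p_i^k$ has arrived by $t_1$ and does not finish resource $m$ before $t_2>t_1$. Then during $[t_1,t_2]$ each resource $r$ performs at least*

$$
l_{i,r}\bigl(J_i(t_2)-J_i(t_1)-\Lambda\bigr)
$$

*units of work on packets $p_i^j$, $j\le k$, that were not admitted by $t_1$.*

*Proof.* We have $\sum_i e^{b_{i,0}/L}=n$. Applying Lemma 2 repeatedly gives $\sum_i e^{b_{i,r}/L}\le n(e^{18}\lambda^2)^r$, which proves the first claim.

Put $y=J_i(t_2)-\Lambda$, and assume $y>J_i(t_1)$, as otherwise there is nothing to prove. For $t_1\le t<t_2$ we have $J_i(t)-S_i^k-\mu_i\le b_{i,m}(t)\le\Lambda$. By continuity, $y\le S_i^k+\mu_i$.

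Identify $p_i^j$ with the interval $[S_i^j,S_i^j+\mu_i]$. If $j\le k$ and $S_i^j>J_i(t_1)$, then (4) gives $j>1$ and $S_i^j=S_i^{j-1}+\mu_i$. Hence the intervals with $j\le k$ cover $(J_i(t_1),y)$. A packet whose interval meets this range was not admitted by $t_1$. Since $b_{i,r}(t_2)\le\Lambda$, resource $r$ has processed the whole range by $t_2$. Each unit of its length represents $l_{i,r}$ units of work. ∎

**Theorem 4.** *For every hierarchy of $n$ flows with fixed profiles in $(0,L]^m$, lag-ordered H-DRFQ guarantees an M-WFI of*

$$
\Lambda=L\ln n+2mL\bigl(9+\ln(2\ln n+4)\bigr).
$$

*Proof.* By (1), the rates $x_i=\rho_i$ and $c_r=1$ satisfy (3). Apply Lemma 3 to a dominant resource of the flow. ∎

### B. Delay Bound of Single-order H-DRFQ

**Theorem 5.** *For every hierarchy of $n\ge2$ flows with fixed profiles in $(0,L]^m$, single-order H-DRFQ guarantees an M-WFI of $O(m^2L\,\Gamma)$, where $\Gamma=\log n$ if $m=2$ and $\Gamma=n^{1-1/(m-1)}$ if $m\ge3$.*

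*Proof.* A ticket decreases $z_v$ only when $z_v>0$, and by at most $\Delta$. Hence $z_v\ge-\Delta$ at every node, and $0\le Z\le\Delta$. Subtracting from $Z$ the siblings along the path to a flow gives

$$
-\Delta\le z_i\le(2D+1)\Delta. \tag{12}
$$

Likewise, any $N$ nodes that partition the flows satisfy

$$
\sum_v|z_v|\le Z+2N\Delta\le3N\Delta. \tag{13}
$$

Consider the error on resource $r$,

$$
\xi_r=\sum_i u_{i,r}z_i=\sum_i l_{i,r}I_i(0,t)-\sum_i s_{i,r}N_i(t).
$$

For $r<m$, expand $u_{i,r}$ into the digits used by the tree and a remainder. The digit used at level $d$ has place value at most $2^{-d/(m-1)}$ and is constant on each of the $2^d$ nodes of that level. The remainder is at most $2^{-\lfloor D/(m-1)\rfloor}\le2n^{-1/(m-1)}$. Apply (13) to each level, and to the single flows for the remainder. With $\kappa=1-1/(m-1)$, we obtain

$$
|\xi_r|\le3\Delta\Bigl(\sum_{d=1}^D2^{\kappa d}+2n^\kappa\Bigr)=O(\Delta\Gamma).
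$$

Also $\xi_m=Z-\sum_{r<m}\xi_r$. Put $E_r=2\sup_t|\xi_r(t)|$ and $T=\sum_rE_r=O(m\Delta\Gamma)$. By (1), the packets released in any closed interval of length $y$ need at most $y+E_r$ time on resource $r$.

Number all packets in release order. Let packet $j$ have release time $\tau_j$ and processing times $s_r(j)$. The FIFO recursion shows that packet $k$ finishes at

$$
\max_{j_0\le\dots\le j_m=k}\Bigl(\tau_{j_0}+\sum_{r=1}^m\sum_{j=j_{r-1}}^{j_r}s_r(j)\Bigr).
$$

The $r$th inner sum is at most $\tau_{j_r}-\tau_{j_{r-1}}+E_r$. So every packet departs within $T$ of its release.

Now let $[t_1,t_2]$ lie in the sojourn of a packet of flow $i$. If $t_2-t_1\le T$, the entitlement is at most $T$. Otherwise, that packet is unreleased throughout $(t_1,t_2-T)$. Every ticket of flow $i$ in this period thus releases a packet, which departs by $t_2$. By (12) and $\mu_i\le\sigma_i$,

$$
W_i(t_1,t_2)\ge I_i(t_1,t_2-T)-(2D+2)\Delta\ge I_i(t_1,t_2)-T-(2D+2)\Delta .
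$$

This proves the theorem. ∎

### C. A Matching Lower Bound

We adapt the harmonic adversary from cup games, which stops filling a cup once it has been served (see [6], [7], [9]). Here the adversary controls only the arrivals. It cuts off a flow by waking a sibling that mostly uses another resource.

**Theorem 6.** *For all $m\ge2$ and $n\ge3$, there is a hierarchy of depth two, with $n$ flows and fixed profiles in $(0,L]^m$, on which every deterministic online scheduler has M-WFI at least*

$$
L\bigl(\ln n-\ln(\ln n+3)-2\bigr).
$$

*Proof.* Let $L=1$ and $K=\lfloor(n-1)/2\rfloor$, and let $\varepsilon>0$ be small. The children of the root are a flow $f_0$ of weight $1/2$ and $K$ groups of weight $1/(2K)$. Each group contains a *target*, with a fraction $\varepsilon$ of its weight, and a *blocker*, with the rest. If $n$ is even, place $f_0$ and one permanently idle flow together in a group of weight $1/2$.

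The targets and $f_0$ need time 1 on resource 1. The blockers need time 1 on resource 2. All other processing times are $\varepsilon$.

Suppose that $f_0$ and all targets are backlogged, and that exactly $k\ge1$ blockers are idle. The $k$ corresponding targets have a common share $y\ge1/(2K)$. As $\varepsilon\to0$, the virtual profile of the root tends to $\langle\frac{K+k}{2K},\frac{K-k}{2K},0,\dots,0\rangle$. Consequently,

$$
\rho_0+ky=\frac{K+k}{2K\mu_R}\longrightarrow1. \tag{14}
$$

Consider a scheduler with M-WFI $\alpha$. We may assume $\alpha\le\ln n$. At time 0, give $f_0$ and every target a burst too long to finish by $T=2K\ln n+1$. When a target first starts on resource 1, give its blocker such a burst $\varepsilon$ time units later. Since the scheduler is deterministic and online, this defines a fixed input.

A target that has not started has no service and has share at least $1/(2K)$. So every target starts by time $2K\alpha<T$. Denote these first start times by $t_K<\dots<t_1$. During $(t_{k+1},t_k)$ exactly $k$ targets have not started. Let $v_k$ be their total entitlement in that interval, and let $V_j=v_1+\dots+v_j$. Applying (2) to the last target gives

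$$
\alpha\ge\sum_{k=1}^{K-1}\frac{v_k}{k}\ge\sum_{j=1}^{K-1}\frac{V_j}{j(j+1)}. \tag{15}
$$

During $[t_{j+1},t_1]$, resource 1 processes at least $j$ target packets. Hence

$$
W_0(t_{j+1},t_1)\le t_1-t_{j+1}-j .
$$

Outside a set of times of total length at most $K\varepsilon$, the idle blockers are exactly those of the targets that have not started. By (14) and $t_1<T$, we can therefore fix $\varepsilon$, independently of the scheduler, so that

$$
I_0(t_{j+1},t_1)+V_j\ge t_1-t_{j+1}-1 .
$$

Applying (2) to $f_0$ yields $V_j\ge j-A$, where $A=\lceil\alpha\rceil+1\le\ln n+2$. Since also $V_j\ge0$, inequality (15) gives

$$
\alpha\ge\sum_{j=A}^{K-1}\Bigl(\frac1{j+1}-\frac{A}{j(j+1)}\Bigr)\ge\ln\frac{K+1}{A+1}-1 .
$$

The theorem follows from $K+1\ge n/2$. ∎

**Corollary 1.** *Let $\alpha^*(n,m)$ be the best M-WFI that deterministic online scheduling can guarantee over all hierarchies of $n$ flows with fixed profiles in $(0,L]^m$. For fixed $m\ge2$,*

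$$
\alpha^*(n,m)=L\ln n\pm O(L\log\log n).
$$

*Uniformly in $m\ge2$, the bound $\Lambda$ is within a factor $O(\log\log n)$ of $\alpha^*(n,m)$. For $m=2$, the optimum among single-order schedulers is $\Theta(L\log n)$.*

*Proof.* A lone packet with profile $\langle L,\dots,L\rangle$ accrues entitlement at least $mL$ and receives $L$. Thus $\alpha^*\ge(m-1)L$. Combine this with Theorems 4–6. ∎

### D. Discussion

These are worst-case results, and we have not optimized the constants in (5). On a small or favorable hierarchy, the instance-dependent expressions of [1] can be smaller. Our schedulers are not work-conserving, and a direct implementation of Algorithm 1 examines all flows at each decision.

For $m\ge3$, Theorems 5 and 6 leave a gap. We do not determine whether reordering between resources is needed for a logarithmic M-WFI.

## V. Properties of Lag-ordered H-DRFQ

### A. Hierarchical Share Guarantee

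**Corollary 2.** *Under lag-ordered H-DRFQ, every interval inside the sojourn of a packet of flow $i$ satisfies $W_i(t_1,t_2)\ge\phi_i(t_2-t_1)-\Lambda$. A packet that finds $Q-1$ earlier packets of its flow in the middlebox departs within time $(Q\mu_i+\Lambda)/\phi_i$.*

*Proof.* A backlogged flow has $\rho_i\ge\phi_i$, so the first claim follows from Theorem 4. For the second, apply Lemma 3 to the whole sojourn and a dominant resource. The work counted there belongs to at most $Q$ packets. ∎

### B. Start-up Time of an Idle Flow

For a packet arriving at an idle flow, the case considered in [1], the dependence of the waiting time on $n$ can be removed altogether. Following the idea of Stoica, Zhang and Ng [5], we combine a deadline rule with the sharing rule.

**Theorem 7.** *Under the assumptions of Theorem 4, a variant of lag-ordered H-DRFQ guarantees an M-WFI of $\Lambda+(3m+4)L$. Every packet arriving at an idle flow $i$ starts within time $2\mu_i/\phi_i+2L$ and departs within time $m(2\mu_i/\phi_i+2L)$. The variant may retain finished packets, and this time is included in both guarantees.*

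*Proof.* *1) Reservations.* Call a packet *express* if it arrives at an idle flow. Let $a$ be its arrival time and $T_i=2\mu_i/\phi_i$. For each $r$, if the packet has not finished resource $m$ by time $a+(r-1)T_i$, it then opens a reservation of size $s_{i,r}$ on resource $r$, with deadline $a+rT_i$.

From that moment the flow *pays* at rate $\gamma_i=\rho_i/2$ until it has paid $\mu_i$. At other times $\gamma_i=0$. No packet of the flow departs during a payment. The flow thus stays backlogged, so $\rho_i\ge\phi_i$ and the payment ends by the deadline.

Let $Y_r(t)$ be the sum of the payments made so far for reservations on $r$, those of flow $i$ being multiplied by $l_{i,r}$. Each reservation adds exactly its size to $Y_r$ between its opening and its deadline.

A reservation stays open until it is *fired*. Let $F_r(t)$ be the total size fired on $r$. Whenever $F_r\le Y_r$, fire an open reservation with the earliest deadline, if there is one. Also fire any reservation that reaches its deadline. We claim that

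$$
0\le F_r-Y_r\le L. \tag{16}
$$

The lower bound holds because $Y_r$ is continuous and cannot exceed $F_r$ while no reservation is open. A firing of the first kind respects the upper bound.

For a firing at a deadline $t$, consider the last previous firing of a reservation with deadline after $t$, say at time $t_0$. It was of the first kind. All reservations fired since then have deadlines at most $t$, so they were not open at that firing. They were therefore paid in full during $[t_0,t]$, and $F_r-Y_r$ is no larger than it was just after that firing. If there is no such firing, everything fired has been paid. This proves (16).

*2) The real schedule.* Simulate lag-ordered H-DRFQ on all arriving packets, with

$$
x_i=\rho_i-\gamma_i,\qquad c_r=1-\sum_i l_{i,r}\gamma_i,
$$

where the shares come from the real backlogged flows. By (1), these rates satisfy (3).

A packet *requests* resource $r$ when it finishes $r$ in the simulation or when its reservation on $r$ fires, whichever comes first. A request made at time $\tau$ joins a FIFO queue at the real resource $r$ at time $\tau+2(r-1)L$.

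In any closed interval, the simulated completions on $r$ have total size at most $\int c_r+L$. By (16), the firings have total size at most $\int(1-c_r)+L$. The requested work therefore exceeds the length of the interval by at most $2L$, and a request made at $\tau$ is completed by $\tau+2rL$.

A packet requests resource $r-1$ no later than resource $r$, so it has finished $r-1$ when it joins the queue of $r$. The packets of a flow request each resource in order, since an express packet has no predecessor present. The schedule is thus feasible. The deadlines $a+T_i$ and $a+mT_i$ give the two time bounds.

*3) The index.* We first note that every packet is admitted in the simulation by the time it really departs. This is clear unless it is express. An express packet has, by induction, only admitted predecessors, so its tag is $J_i(a)$. Its first payment then advances $J_i$ by $\mu_i$.

Let $[t_1,t_2]$ lie in the real sojourn of $p_i^k$. Once finished, this packet is retained for at most one payment, during which the entitlement is at most $2L$. At that cost we may assume that it is unfinished before $t_2$. It is then unfinished in the simulation before $t_2'=t_2-2mL$. If $t_2'\le t_1$, the remaining entitlement is at most $2mL$ and we are done.

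Otherwise, apply Lemma 3 to $[t_1,t_2']$ and a dominant resource. The packets counted there are all really present at $t_1$, so at most one is express. At most one is only partly processed in the simulation. All the others are really processed on that resource within $[t_1,t_2]$. Hence

$$
W_i(t_1,t_2)\ge J_i(t_2')-J_i(t_1)-\Lambda-2L .
$$

The flow pays at most $mL$ during one sojourn, so $J_i(t_2')-J_i(t_1)\ge I_i(t_1,t_2)-3mL$. Adding the $2L$ for retention gives the stated index. ∎

## VI. Related Works

***Multi-resource Fair Queueing:*** DRFQ was introduced by Ghodsi *et al.* [2]. Wang, Liang and Li studied its fluid idealization [10] and gave GMR³, a flat scheduler with constant work per packet and scheduling delay $O(mL/\phi_i)$ [3]. The closest work to ours is [1], from which we take the ideal shares, the fixed-profile assumption and the M-WFI. Theorem 7 attains the order of the GMR³ delay for packets arriving at idle flows in any hierarchy, together with a bound against the changing ideal shares, at a higher computational cost.

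***Single-resource Hierarchical Fair Queueing:*** Bennett and Zhang [4] bound the fair index of a hierarchical scheduler by a weighted sum over its levels. The schedulers of [5] and [11] provide service curves and hierarchical max-min fairness, respectively. These works treat one link, so no resource is starved by a predecessor.

***Cup Games and Online Rounding:*** For one server with equal service times and arbitrarily varying rates, serving the largest lag is known to give the optimal bound, about $\ln n$ [6], [7], [12]. Algorithm 1 builds on this rule. Exponential potentials were used in [9] for cup games with speed augmentation. What we add is the priority offset and Lemma 2, which handle unequal service costs and precedence between resources without extra speed. Deriving a flow-shop order from vector balancing, as in Theorem 5, is a classical idea (see [13]), and binary trees have been used for online multi-color balancing in [14].

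## VII. Conclusions

For flows with fixed packet profiles and any fixed number $m\ge2$ of resources in tandem, the optimal worst-case M-WFI of deterministic online hierarchical scheduling is $(1+o(1))L\ln n$. Lag-ordered H-DRFQ attains it at every depth and for all weights, improving the earlier bounds of order $nL$. With one packet order for all resources, the optimum is $\Theta(L\log n)$ for two resources. For three or more we prove a sublinear bound, which we do not claim to be tight.
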